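# A randomized bordering method and the local complexity of ill-conditioned nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type eigensolvers reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, but their convergence theory requires a starting value whose quality depends on the condition of the eigenvalue. We show that random shifts remove this dependence at the price of squaring the number of steps. Let $T$ be holomorphic and bounded by one on a disc, let $T$ bordered by one row and one column have an inverse bounded by $\kappa$ there, and let the concentric disc of one eighth the radius contain an eigenvalue. Then, in exact arithmetic, an approximate eigentriplet with residuals at most $\varepsilon$ can be computed with an expected number of $O((\log\log(\kappa/\varepsilon))^2)$ bordered solves. The constant is large but absolute: dimension, eigenvalue condition, clustering and algebraic multiplicity do not enter. In contrast, every deterministic method needs $\Omega(\log(1/\varepsilon))$ products or solves, already for standard eigenvalue problems of order at least $\log_2(1/\varepsilon)$ with $\kappa=4$. For randomized methods that know $T$ only through samples of $T$ and its derivative, the exponent two cannot be lowered.

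**Key words.** nonlinear eigenvalue problem, bordered matrix, Jacobi–Davidson, defective eigenvalue, randomized algorithm, complexity

**AMS subject classifications.** 65F15, 65H17, 65Y20, 68W20

## 1. Introduction

Let $T$ be a holomorphic function with values in $\mathbb C^{n\times n}$. An eigenvalue $\lambda_*$ and its unit right and left eigenvectors $x_*,y_*$ satisfy
$$T(\lambda_*)x_*=0,\qquad T(\lambda_*)^Hy_*=0. \tag{1.1}$$
Throughout, norms are Euclidean or spectral, and $D(c,r)$ is the open disc with center $c$ and radius $r$.

Two numbers describe the difficulty of a geometrically simple eigenvalue. The first is $\alpha_*=y_*^H\dot T(\lambda_*)x_*$, which is small if $\lambda_*$ is ill-conditioned and zero if it is defective. The second is the norm of the pseudoinverse $T(\lambda_*)^\dagger$, which equals one for a Jordan block of any size $n\ge2$.

Schwetlick and Schreiber [13] designed their primal-dual methods GRQI and GJD so that the linear systems involve only the second number. For unit vectors $u,v$ these systems are
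$$C(\lambda)\begin{bmatrix}x\\ \mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C(\lambda)^H\begin{bmatrix}y\\ \bar\mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C(\lambda)=\begin{bmatrix}T(\lambda)&v\\u^H&0\end{bmatrix}. \tag{1.2}$$
Where $C$ is nonsingular, they define the singularity function $\mu(\lambda)$, and
$$\mu=\frac{\det T}{\det C},\quad \dot\mu=-y^H\dot Tx,\quad \|Tx\|=\|T^Hy\|=|\mu|,\quad \|x\|,\|y\|\ge1. \tag{1.3}$$
GRQI applies Newton steps to $\mu$, as does the implicit determinant method [14]. Its analysis still depends on $\alpha_*$: the radius of convergence in [13, Theorem 7] is bounded by a multiple of $|\alpha_*|$. The guarantee therefore disappears on the problems for which the method was intended.

We ask how many solves are needed when only the bordered matrix is under control.

**Assumption (B).** Unit vectors $u,v$ and numbers $\lambda_0\in\mathbb C$, $\tau>0$, $\kappa\ge1$ are given such that

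1. $T$ is holomorphic and $\|T(\lambda)\|\le1$ on $D(\lambda_0,8\tau)$;
2. $T$ has an eigenvalue $\lambda_*\in\overline D(\lambda_0,\tau)$;
3. $C(\lambda)$ is nonsingular and $\|C(\lambda)^{-1}\|\le\kappa$ on $D(\lambda_0,8\tau)$.

This holds near every geometrically simple eigenvalue with constants independent of $\alpha_*$, cf. [13, Lemma 3]. Indeed, if $u^Hx_*\ne0$ and $y_*^Hv\ne0$, then
$$C(\lambda_*)^{-1}=\begin{bmatrix}\big(I-\frac{x_*u^H}{u^Hx_*}\big)T(\lambda_*)^\dagger\big(I-\frac{vy_*^H}{y_*^Hv}\big)&\frac{x_*}{u^Hx_*}\\[4pt] \frac{y_*^H}{y_*^Hv}&0\end{bmatrix}.$$
Put $\kappa=2(\|T(\lambda_*)^\dagger\|+1)/(|u^Hx_*|\,|y_*^Hv|)$. If $\|T\|\le1$ and $9\tau\kappa\|\dot T\|\le1$ on $D(\lambda_*,9\tau)$, the perturbation lemma gives (B) for every $\lambda_0\in\overline D(\lambda_*,\tau)$.

We call $(\lambda,x)$ an *$\varepsilon$-pair* if $\lambda\in D(\lambda_0,2\tau)$, $x\neq0$ and $\|T(\lambda)x\|\le\varepsilon\|x\|$. We call $(\lambda,x,y)$ an *$\varepsilon$-triplet* if, in addition, $y\ne0$ and $\|T(\lambda)^Hy\|\le\varepsilon\|y\|$. These are backward error requirements, and they do not single out $\lambda_*$ among its neighbors.

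Section 2 describes a method that solves (1.2) at random shifts. In Section 3 we prove that, under (B), it finds an $\varepsilon$-triplet with an expected number of
$$O\big((\log\log(\kappa/\varepsilon))^2\big) \tag{1.4}$$
solves. If the number of distinct eigenvalues in $D(\lambda_0,2\tau)$ is bounded, the square can be dropped, whatever their algebraic multiplicities and mutual distances. Section 4 treats Krylov solvers, forward errors, and a determinant version that needs no bordering.

Section 5 contains two lower bounds. Deterministic methods based on products and solves need $\Omega(\log(1/\varepsilon))$ steps under (B), even for standard eigenvalue problems of order $n\ge\log_2(1/\varepsilon)$. This covers deterministic Rayleigh quotient and Jacobi–Davidson methods with any subspace acceleration, so randomization gives an exponential gain. For randomized methods that access $T$ through samples of $T$ and $\dot T$, the bound (1.4) with $\kappa=2$ is optimal up to a factor $\log\log\log(1/\varepsilon)$.

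To our knowledge, no bound of order $o(\log(1/\varepsilon))$ was known uniformly over this class. Quadratic convergence has been established at simple eigenvalues, e.g. in [1, 13], and at defective eigenvalues with known Jordan chain length [15]. Those results are asymptotic for a fixed problem. Contour integral methods converge linearly in the number of nodes or iterations [4, 6]. The randomized inverse iteration of [2] is global for standard problems, but its shifts also converge linearly.

Our tools are closest to those of polynomial root finding. Power sums from values on a circle go back to Delves and Lyness [5], and centroid shifts with root powering are used by Schönhage [12]. Subdivision with quadratic convergence towards clusters appears in Renegar [10] and in [3]. Pan [9] uses circle sums and randomized tests for polynomials given by evaluation only. He approximates all zeros in an isolated disc, at a cost at least proportional to their number. Louis and Vempala [7] find the largest zero of a real-rooted polynomial of degree $g$ to accuracy $\delta$ with $O(\log g\,\log(1/\delta))$ evaluations. What we add is an estimate for lemniscates (Lemma 3) that allows a whole cluster to be contracted and split at logarithmic cost, together with a random choice between the parts.

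## 2. Motivation of the algorithm

Put $f(z)=\mu(\lambda_0+\tau z)/\kappa$ and $\varphi=\log|f|$. One solve gives one value of $\varphi$. Unless $\lambda_0$ already solves the problem, Lemma 2 below shows that $\varphi$ has the following form with $M=O(\log(\kappa/\varepsilon))$.

**Definition 1.** A function $\varphi$ on $D(0,3)$ is *$M$-admissible* if
$$\varphi(z)=\sum_{j=1}^m\log|z-z_j|+h(z),$$
where $m\le M$, the function $h$ is harmonic with $|h-h(0)|\le M$, and at least one of the points $z_j\in\mathbb C$ lies in $\overline D(0,1)$. We call the $z_j$ the *zeros*; repetitions are allowed.

We want to locate a zero within a distance $\delta$, where $e^{-M}\le\delta\le1/2$. Each value of $\varphi$ may carry an arbitrary error of size at most $\eta$. The parameters are
$$\eta=\frac{\delta^4}{M},\qquad \beta=2+6\log(2M),\qquad K(\ell)=\Big\lceil\frac{200\beta}{\sqrt\ell}\Big\rceil+20\quad(\ell\ge1). \tag{2.1}$$
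We assume $M\ge M_0$, where $M_0\ge2$ is an absolute constant such that $K(1)\le M/200$ for all $M\ge M_0$.

The method works with the circle sums
$$S_K(c,w)=\sum_{l=0}^{K-1}\varphi(c+\omega^lw),\qquad \omega=e^{2\pi\mathrm i/K}.$$
Such a sum raises the position of each zero relative to $c$ to the $K$th power. A zero can be hidden from any prescribed short list of shifts, but it is unlikely to escape a random $w$. All random choices below are uniform and independent, and $\theta$ denotes a random angle.

**Near$(c,r)$.** Put $K=K(1)$, draw $s\in[0,1]$, and set $w=2^sre^{\mathrm i\theta}$. Answer *yes* if $S_K(c,w)-K\varphi(c)>1/2$, and *no* otherwise.

Fix $\sigma=10^{-6}$ and a finite set $G\subset\overline D(0,3/2)$ such that every point of that disc is within $\sigma$ of $G$.

**Split$(c,r)$.** Run Near$(p,\sigma r)$ for all $p\in c+rG$, and call $p$ positive if the answer is yes. If two positive points satisfy $|p_1-p_2|\ge16\sigma r$, return the *pair* $(p_1,4\sigma r)$, $(p_2,4\sigma r)$. Otherwise return one positive point, or fail if there is none.

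When Split returns a single point $p$, we expect an isolated cluster of zeros near $p$. We then need its number $k$ of zeros, its centroid and its size. In the next two procedures $R$ is the length scale of the isolation and $\rho=Re^{-t/2}$.

**Center$(c,t)$.** With $K=K(t)$, return
$$c+\frac{F(2\rho)-4F(\rho)}{3k},\qquad\text{where}\quad F(\varrho)=\frac{2\varrho}{K}\sum_{l=0}^{K-1}\omega^l\varphi(c+\omega^l\varrho).$$

**Out$(c,t,a,\ell)$.** Put $K=K(\ell)$, draw $s\in[a,a+\ell]$, and set $w=Re^{-s+\mathrm i\theta}$. Answer *yes* if
$$S_K(c,w)-S_K(c,\rho)-kK\log(|w|/\rho)>1/2,$$
and *no* otherwise.

Out asks whether a zero of the cluster lies outside the random circle. We square the relative radius until this happens and then search the remaining range of exponents.

**Algorithm 1. Compress$(p,R)$**

- **S1:** With $K=K(1)$, let $k$ be the integer nearest to $[S_K(p,2Re^{-4})-S_K(p,Re^{-4})]/(K\log2)$. Fail if $k\le0$. Set $c=p$, $t=8$.
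- **S2:** If $Re^{-t}\le\delta/4$, return $(c,Re^{-t})$.
- **S3:** Replace $c$ by Center$(c,t)$, and fail if $|c-p|>R$. If Out$(c,t,2t,t/2)$ says no, double $t$ and go to S2.
- **S4:** Set $d_-=t-2$, $d_+=3t$. While $\ell:=(d_+-d_-)/4\ge1$, run Out$(c,t,d_-+\ell,\ell)$; decrease $d_+$ by $\ell$ after a yes, and increase $d_-$ by $\ell$ after a no.
- **S5:** Return $(c,Re^{-d_-})$.

The main iteration keeps a disc that is certain to contain a zero. After a split it tosses a coin, which at least halves the expected number of nearby zeros.

**Algorithm 2. RBM (randomized bordering method)**

Start with $(c,r)=(0,1)$ and repeat the following round. A failure ends the round and leaves $(c,r)$ unchanged.

- **S1:** Run Split$(c,r)$. If it returns a pair, go to S5. Otherwise let $p$ be the returned point.
- **S2:** Compute $(c',r')=$ Compress$(p,r/8)$.
- **S3:** If $r'\le\delta/4$, run Near$(c',r')$. Stop with output $c'$ after a yes, and fail after a no.
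- **S4:** Run Split$(c',r')$, and fail unless it returns a pair.
- **S5:** Replace $(c,r)$ by a random member of the pair.

If an evaluation hits a zero exactly, we stop and output that point. This only shortens the run and is disregarded below.

## 3. Convergence analysis

We first justify Definition 1.

**Lemma 2.** *Let $f$ be holomorphic with $|f|\le1$ on $D(0,8)$, with a zero in $\overline D(0,1)$, and let $|f(a)|\ge e^{-L}$ for some $|a|\le2$. Then $f$ has at most $3L$ zeros in $\overline D(0,4)$, and $\log|f|$ is $126L$-admissible.*

*Proof.* Let $z_1,\dots,z_m$ be the zeros in $\overline D(0,4)$, with multiplicity. Their Blaschke factors for $D(0,8)$ have modulus at most $(\frac14+\frac12)/(1+\frac18)=\frac23$ at $a$. Hence $m\le L/\log(3/2)\le2.5L$.

The function $g=f/\prod(z-z_j)$ is bounded by one, by the maximum principle. So $h=\log|g|$ is harmonic and nonpositive on $D(0,4)$, and $-h(a)\le L+m\log6\le6L$. Harnack's inequality gives $-h(0)\le18L$ and then $0\le-h\le126L$ on $D(0,3)$. ∎

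The next lemma is the reason for using random shifts. Beyond its smallest zero, a polynomial with value one at the origin is small only on a set of logarithmic area $O(\log M)$, wherever its other zeros lie.

**Lemma 3.** *Let $P(\zeta)=\prod_{j=1}^m(1-\zeta/\zeta_j)$ with $1\le m\le M$, and put $s_0=\min_j\log|\zeta_j|$. Then*
$$\int_{s_0}^\infty \operatorname{Prob}_\theta\big\{\log|P(e^{s+\mathrm i\theta})|\le1\big\}\,ds\le\beta .$$

*Proof.* Put $s_j=\log|\zeta_j|$ and $a_j=e^{-|s-s_j|}$, and define
$$J(s)=\sum_j\max\{s-s_j,0\},\qquad E(s)=\sum_ja_j.$$
Then
$$\log|P(e^{s+\mathrm i\theta})|=J(s)+\sum_j\log|1-a_je^{\mathrm i\theta_j}|,$$
where each $\theta_j$ is uniformly distributed. The $j$th term of the last sum has mean zero and is at most $a_j$. Its negative part therefore has mean at most $a_j$. For $s\ge s_0+2$ we have $J\ge2$, and Markov's inequality bounds the integrand by
$$\min\Big\{1,\frac{E}{J-1}\Big\}\le\min\Big\{1,\frac{2E}{J}\Big\}\le\frac{3E}{J+E}.$$

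Let $\psi(x)=\frac12\int_{-\infty}^xe^{-|y|}dy$ and $Q(s)=\sum_j\psi(s-s_j)$. Then $Q'=E/2$. Since $\psi(x)\le\max\{x,0\}+e^{-|x|}$, we also have $Q\le J+E$. So the integrand is at most $6Q'/Q$ for $s\ge s_0+2$. As $1/2\le Q\le M$ there, the integral is at most $2+6\log(2M)$. ∎

From now on $\varphi$ is $M$-admissible. Sums over a family $Z$ of zeros count multiplicities.

**Lemma 4.** *Let $D(c,R)\subset D(0,3)$, and let $Z$ be a family of zeros that includes all those in $D(c,R)$. Then $H(z)=\varphi(z)-\sum_Z\log|z-z_j|$ has an expansion*
$$H(c+w)=H(c)+\operatorname{Re}\sum_{l\ge1}b_l(w/R)^l,\qquad |b_l|\le3M. \tag{3.1}$$
*For $|w|\le R/2$,*
$$S_K(c,w)=KH(c)+\sum_Z\log|w^K-(z_j-c)^K|+\Delta,\qquad |\Delta|\le6KM(|w|/R)^K. \tag{3.2}$$

*Proof.* The function $h$ contributes at most $2M$ to $|b_l|$. By the logarithmic series, each zero not in $Z$ contributes at most $1$. Summation over the $K$ nodes removes from (3.1) all powers not divisible by $K$. Finally, $\prod_l|\omega^lw-(z_j-c)|=|w^K-(z_j-c)^K|$. ∎

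For $K=K(\ell)$ we have $K\ell\ge200\beta\ge1200\log(2M)$ and $K\le K\ell\le8e^{K\ell/8}$. Together with $M\ge M_0$, this gives
$$KMe^{-K\ell/4}\le\frac1{200},\qquad K\eta\le\frac1{200}. \tag{3.3}$$
All probabilities below are conditional on the history before the call in question.

**Lemma 5.**

(i) *Let $D(c,4r)\subset D(0,2)$. If Near$(c,r)$ says yes, then $D(c,4r)$ contains a zero. If $\overline D(c,r)$ contains a zero, it says yes with probability at least $0.99$.*

(ii) *Let $D(c,2r)\subset D(0,2)$. If Split$(c,r)$ returns a pair, then both discs $D(p_i,4\sigma r)$ contain a zero, and the discs $D(p_i,8\sigma r)$ are disjoint subsets of $D(c,2r)$.*

(iii) *Suppose in addition that $\overline D(c,r)$ contains a zero, and let $Z$ consist of the zeros in $\overline D(c,3r/2)$. With probability at least $0.98$, either Split returns a pair, or $\operatorname{diam}Z<18\sigma r$ and Split returns a point $p$ with $Z\subset\overline D(p,35\sigma r)$.*

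*Proof.* (i) Apply (3.2) with $R=4r$ and the zeros in $D(c,4r)$. The computed test quantity differs from
$$\sum_{z_j\in D(c,4r)}\log\big|1-w^K/(z_j-c)^K\big|$$
by at most $6KM2^{-K}+2K\eta\le0.04$. If the sum is empty, the answer is no.

If $\overline D(c,r)$ contains a zero, use Lemma 3 with $\zeta=w^K$ and $\zeta_j=(z_j-c)^K$. The argument of $\zeta$ is uniform, and $\log|\zeta|$ is uniform on an interval of length $K\log2$ to the right of $s_0$. The answer no implies $\log|P(\zeta)|\le1$, so it has probability at most $\beta/(K\log2)<0.01$.

(ii) This follows from (i) and $|p_1-p_2|\ge16\sigma r$.

(iii) Take two zeros, possibly equal, that realize the diameter of $Z$, and net points $q,q'$ within $\sigma r$ of them. With probability at least $0.98$ both are positive. If no pair is then returned, we have $|q-q'|<16\sigma r$ and $|p-q|<16\sigma r$. Both assertions follow from the triangle inequality. ∎

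For the analysis of Compress we use the following isolation hypothesis.

**(I)** We have $R\le1/8$ and $D(p,2R)\subset D(0,2)$. The family $Z$ of zeros in $D(p,2R)$ is nonempty and lies in $\overline D(p,Re^{-8})$.

Let $z_\circ$ be the centroid of $Z$, and define $d(c)\in(-\infty,\infty]$ by $\max_Z|z_j-c|=Re^{-d(c)}$.

**Lemma 6.** *Assume* (I), *and let $|c-p|\le R$ and $t\ge8$.*

(i) *The integer $k$ in Algorithm 1 is the number of members of $Z$.*

(ii) *If $d(c)\ge t$ and $\eta\le e^{-4t}$, then $c'=$ Center$(c,t)$ satisfies $|c'-z_\circ|\le Re^{-4t}$ and $d(c')\ge t-2$.*

(iii) *Let $d(c)\ge t-2$, $a\ge t-2$ and $1\le\ell\le t$. If Out$(c,t,a,\ell)$ says yes, then $d(c)<a+2\ell$. If $d(c)\le a$, it says no with probability at most $1/(200\sqrt\ell)$.*

*Proof.* Let $k_0$ be the number of members of $Z$. Since $D(c,R)\subset D(p,2R)$, Lemma 4 gives
$$S_K(c,w)=KH(c)+k_0K\log|w|+\Sigma(w)+\Delta,\qquad \Sigma(w)=\sum_Z\log\Big|1-\Big(\frac{z_j-c}{w}\Big)^K\Big|. \tag{3.4}$$
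If $\max_Z|z_j-c|\le q|w|$ and $q^K\le1/2$, then $|\Sigma(w)|\le2Mq^K$.

(i) For $c=p$ and both radii in S1, the ratios $|w|/R$ and $|z_j-p|/|w|$ are at most $e^{-1}$. By (3.3) and (3.4), the computed numerator differs from $k_0K\log2$ by at most $16KMe^{-K}+2K\eta<0.1$. Hence $k=k_0$.

(ii) Let $\varrho\in\{\rho,2\rho\}$ and $\pi_l=\sum_Z(z_j-c)^l$. By (3.1) and the logarithmic series, $\varphi(c+\varrho e^{\mathrm i\theta})=\sum_l\gamma_le^{\mathrm il\theta}$ with
$$\gamma_{-l}=\overline{\gamma_l}=\frac12\Big(\overline{b_l}\,(\varrho/R)^l-\frac{\pi_l}{l\varrho^l}\Big)\qquad(l\ge1).$$
Both $\varrho/R$ and $|z_j-c|/\varrho$ are at most $q=e^{-t/4}$, so $|\gamma_{\pm l}|\le2Mq^l$.

The number $F(\varrho)/(2\varrho)$ is the sum of the $\gamma_l$ with $l\equiv-1\pmod K$. The terms other than $\gamma_{-1}$ total at most $4Mq^{K-1}$. This is at most $e^{-4t}$, because $(K-1)t/4\ge50\beta+4t$. With the evaluation errors included,
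$$\big|F(\varrho)-\big(\overline{b_1}\varrho^2/R-\pi_1\big)\big|\le4\varrho e^{-4t}.$$
The term with $b_1$ cancels in $F(2\rho)-4F(\rho)$, and $z_\circ=c+\pi_1/k$. Thus $|c'-z_\circ|\le8\rho e^{-4t}\le Re^{-4t}$. Consequently $|z_j-c'|\le3Re^{-t}$ on $Z$, and $d(c')\ge t-2$.

(iii) The ratios $|w|/R$, $\rho/R$ and $|z_j-c|/\rho$ are at most $e^{-t/4}\le e^{-\ell/4}$. By (3.3) and (3.4), the computed test quantity differs from $\Sigma(w)$ by at most $14KMe^{-K\ell/4}+2K\eta\le0.08$.

If $d(c)\ge a+2\ell$, then $|\Sigma(w)|\le2Me^{-K\ell}\le0.01$, and the answer is no. If $d(c)\le a$, apply Lemma 3 with $\zeta=w^{-K}$ and $\zeta_j=(z_j-c)^{-K}$, omitting zeros equal to $c$. Now $\log|\zeta|$ is uniform on an interval of length $K\ell$ to the right of $s_0$. So no has probability at most $\beta/(K\ell)\le1/(200\sqrt\ell)$. ∎

The factor $\ell^{-1/2}$ in (2.1) makes both the costs and the error probabilities summable over the scales.

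**Lemma 7.** *Let $R\le1/8$ and $D(p,2R)\subset D(0,2)$. Compress$(p,R)$ always uses $O(\log M)$ evaluations, all in $D(p,2R)$, and any output satisfies $D(c',4r')\subset D(p,2R)$. Under* (I), *with probability at least $0.95$ it returns $(c',r')$ such that $Z\subset\overline D(c',r')$ and*
$$r'\le\delta/4\qquad\text{or}\qquad\operatorname{diam}Z\ge r'/110.$$

*Proof.* All centers used are within $R$ of $p$, all sampling radii are at most $2Re^{-4}$, and $r'\le Re^{-6}$. This gives the inclusions.

Step S3 is reached only if $e^{-t}>2\delta$, which implies $t\le M$ and $\eta\le e^{-4t}$. In S4 we have $\ell\le(t+1)/2\le t$, and $\ell$ shrinks by the factor $3/4$ at each pass. The arguments of $K(\cdot)$ in S3 and S4 thus form three geometric progressions in $[1,M]$. By (2.1), the number of evaluations is $O(\beta+\log M)=O(\log M)$.

Now assume (I). Say that a call of Out errs if it says no although $d(c)\le a$. As long as no call has erred, Lemma 6 shows by induction that its hypotheses hold at every call, that no failure occurs, that $d(c)\ge t$ in S2, and that $d_-\le d(c)\le d_+$ in S4. The probability that some call errs is therefore at most
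$$\frac1{200}\Big(\sum_{j\ge2}2^{-j/2}+\sum_{j\ge0}(3/4)^{j/2}\Big)<0.05.$$

Suppose that none errs. Then $Z\subset\overline D(c',r')$, and a return from S2 has $r'\le\delta/4$. For a return from S5 we have $d(c')\le3t$ and $|c'-z_\circ|\le Re^{-4t}$. Since $z_\circ$ lies in the convex hull of $Z$,
$$\operatorname{diam}Z\ge\max_Z|z_j-z_\circ|\ge\tfrac12Re^{-d(c')}\ge\tfrac12e^{-4}r'\ge r'/110.\qquad∎$$

**Proposition 8.** *Let $\varphi$ be $M$-admissible, with $M\ge M_0$ and $N$ distinct zeros in $D(0,2)$. Let $e^{-M}\le\delta\le1/2$, and allow evaluation errors up to $\eta$. Then RBM evaluates $\varphi$ only in $D(0,2)$, and its output lies in that disc within $\delta$ of a zero in that disc. Each round uses $O(\log M)$ evaluations, and more than $j$ rounds are needed with probability at most $N(3/4)^j$. In particular, the expected number of evaluations is $O(\log(2N)\log M)$.*

*Proof.* In S2 we always have $D(p,r/4)\subset D(c,2r)$. By Lemma 5(ii) and Lemma 7, every round therefore preserves the properties that $\overline D(c,r)$ contains a zero and that $D(c,2r)\subset D(0,2)$. All its evaluations lie in $D(c,2r)$. Correctness follows from Lemma 5(i). The cost of a round is $O(\log M)$ because $G$ is a fixed set.

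Call a round successful if it stops or reaches S5. Suppose that the event of Lemma 5(iii) occurs in S1 and a single point $p$ is returned. Then $|p-c|\le(1+35\sigma)r$, so $D(p,r/4)\subset\overline D(c,3r/2)$. Since $280\sigma<e^{-8}$, hypothesis (I) holds with $R=r/8$.

On the event of Lemma 7, there are two cases. If $r'\le\delta/4$, the method stops in S3 with probability at least $0.99$. Otherwise $\operatorname{diam}Z\ge r'/110>18\sigma r'$, and S4 returns a pair with probability at least $0.98$. Each round is thus successful with probability greater than $1/2$.

Let $Y_j$ be the number of distinct zeros in $D(c,2r)$ after $j$ rounds, with $Y_j=0$ once the method has stopped. In S5 the two doubled discs are disjoint subsets of the old $D(c,2r)$, so the coin at least halves this number in expectation. Hence
$$\mathbb E[Y_{j+1}\mid\text{first }j\text{ rounds}]\le\tfrac34Y_j.$$
While the method runs, $Y_j\ge1$. Markov's inequality gives the tail bound, and summing $\min\{1,N(3/4)^j\}$ gives the expectation. ∎

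We can now return to the eigenvalue problem and state the main result.

**Theorem 9.** *Assume* (B), *let $0<\varepsilon\le10^{-2}$, and put $\Lambda=\log\log(\kappa/\varepsilon)$. Let $N\le\infty$ be the number of distinct eigenvalues in $D(\lambda_0,2\tau)$. In exact arithmetic, RBM with the parameters and stopping rule given in the proof terminates almost surely, and its result is always an $\varepsilon$-triplet. The expected number of solves with $C(\lambda)$ or $C(\lambda)^H$ is*
$$O\big(\Lambda\,\min\{\Lambda,\log(2N)\}\big),$$
*with an absolute constant. Neither $N$ nor $\dot T$ is used by the method.*

*Proof.* Set
$$L=\log(8\kappa/\varepsilon),\qquad M=\max\{M_0,126L\},\qquad\delta=\varepsilon/(2\kappa).$$
For later use we allow each solve to return a value $\tilde\mu$ with
$$|\tilde\mu-\mu|\le\varepsilon\eta/8. \tag{3.5}$$
Whenever $|\tilde\mu|\le\varepsilon/4$, we stop at the current shift, where $|\mu|\le\varepsilon/2$. Otherwise $|\mu|\ge\varepsilon/8$, and $\log(|\tilde\mu|/\kappa)$ differs from $\varphi$ by at most $\eta$.

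Evaluate first at $\lambda_0$. If we do not stop, then $f(z)=\mu(\lambda_0+\tau z)/\kappa$ satisfies the hypotheses of Lemma 2 with $a=0$. So $\varphi$ is $M$-admissible and $N\le3L$. Run RBM. The additional stopping rule only shortens the run, and $\log M=O(\Lambda)$, so Proposition 8 gives the stated cost.

An output $z$ from S3 is within $\delta$ of a zero, and both lie in $D(0,2)$, where $|f'|\le1$ by Cauchy's estimate. Thus $|\mu(\lambda_0+\tau z)|\le\kappa\delta=\varepsilon/2$ in this case too. Solving both systems (1.2) at the final shift gives an $\varepsilon$-triplet by (1.3). ∎

## 4. Inexact correction equations and other extensions

With $x=u+s$, the primal system in (1.2) is the correction equation
$$(I-vv^H)T(\lambda)(I-uu^H)s=-(I-vv^H)T(\lambda)u,\qquad s\perp u,$$
together with $\mu=-v^HT(\lambda)x$. Its operator is that of GJD in [13]. Because it is well-conditioned under (B), the total Krylov work is also independent of $\alpha_*$.

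**Corollary 10.** *Under the assumptions of Theorem 9, an $\varepsilon$-triplet can be computed with an expected number of*
$$O\big(\kappa\log(\kappa/\varepsilon)\,\Lambda^2\big)$$
*products of $T(\lambda)$ or $T(\lambda)^H$ with vectors, and no other access to $T$.*

*Proof.* We have $\|C\|\le2$, so $C$ has condition number at most $2\kappa$. After $j$ steps from zero, conjugate gradients on the normal equations leave a residual of at most $2((2\kappa-1)/(2\kappa+1))^j$ in either system (1.2); see [11]. Since $\log(1/\eta)=O(\log(\kappa/\varepsilon))$, the solution error is below $\varepsilon\eta/8$ after $O(\kappa\log(\kappa/\varepsilon))$ steps. This gives (3.5). The final vector satisfies $\|T\tilde x\|\le5\varepsilon/8$ and $\|\tilde x\|\ge7/8$, and likewise for $\tilde y$. ∎

Proposition 8 also bounds forward errors.

**Corollary 11.** *Assume* (B), *and let $L\ge2$ be known such that $|\mu|\ge\kappa e^{-L}$ somewhere in $\overline D(\lambda_0,2\tau)$. For $0<\delta\le10^{-2}$, some eigenvalue in $D(\lambda_0,2\tau)$ can be located within $\delta\tau$ with an expected number of*
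$$O\big(\log L\,(\log L+\log\log(1/\delta))\big)$$
*exact solves. If a bound $|\alpha_*|\ge\alpha>0$ is known, one may take $L=2+\log(\kappa/(\tau\alpha))$.*

*Proof.* Combine Lemma 2 and Proposition 8 with $M=\max\{M_0,126L,\log(1/\delta)\}$. By (1.3), $|\dot\mu(\lambda_*)|\ge|\alpha_*|$. Cauchy's estimate then gives a point on the circle $|\lambda-\lambda_*|=\tau$ where $|\mu|\ge\tau\alpha$. ∎

At a defective eigenvalue one can take $L=2+\log(\kappa/|\mu(\lambda_0)|)$ from the first solve, unless $\lambda_0$ is itself an eigenvalue.

If $T(\lambda)$ is factorized, its determinant can replace $\mu$. This removes the bordering and any restriction on geometric multiplicities, at the price of a logarithm of the dimension.

**Corollary 12.** *Let $0<\delta,\varepsilon\le10^{-2}$.*

(i) *Let a nonzero complex polynomial of degree at most $g$, $g\ge2$, have a zero in a given disc $\overline D(\lambda_0,\tau)$. Some zero can be located within $\delta\tau$ with an expected number of $O(\log g\,(\log g+\log\log(1/\delta)))$ exact evaluations of its modulus. In particular, this applies to the characteristic polynomial of every matrix $A$, with $\lambda_0=0$ and any positive $\tau\ge\|A\|$.*

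(ii) *Under parts 1 and 2 of* (B) *alone, an $\varepsilon$-triplet can be computed with an expected number of $O((\log n+\log\log(1/\varepsilon))^2)$ exact evaluations of $\det T(\lambda)$ and one singular value decomposition.*

*Proof.* (i) Apply Proposition 8 with constant $h$ and $M=\max\{M_0,g,\log(1/\delta)\}$.

(ii) If $|\det T(\lambda_0)|\le\varepsilon^n$, then $\sigma_{\min}(T(\lambda_0))\le\varepsilon$. Otherwise apply Lemma 2 to $f(z)=\det T(\lambda_0+\tau z)$ with $L=n\log(1/\varepsilon)$, and run RBM with $\delta=\varepsilon$ and $M=\max\{M_0,126L\}$. Since $\tau\|\dot T\|\le1$ on $D(\lambda_0,2\tau)$, the output has $\sigma_{\min}(T(\lambda))\le\varepsilon$. In both cases take the corresponding singular vectors. ∎

## 5. Comparison with deterministic and with other randomized methods

Both lower bounds of this section already hold for $\varepsilon$-pairs.

### 5.1. Deterministic methods

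Under (B), $O(\log(\kappa/\varepsilon))$ solves suffice without randomization. Interpolate $f$ at the $K$th roots of unity. Its Taylor coefficients are bounded by $8^{-j}$, so the interpolation error on $\overline D(0,1)$ is at most $3\cdot8^{-K}$. A point of that disc minimizing the modulus of the interpolant therefore has $|f|\le6\cdot8^{-K}$.

For fixed $\kappa\ge4$ this order cannot be improved. We show this by an adversary argument of the kind used in information-based complexity [16]. A *step* consists in choosing any $\lambda\in\mathbb C$ and doing one of the following:

- multiplying a chosen vector $w$ by $T(\lambda)$ or $T(\lambda)^H$;
- solving a square linear system for a vector $w\in\mathbb C^n$ and possibly further scalars, where $T$ enters only through the single product $T(\lambda)w$ or $T(\lambda)^Hw$.

For a singular system, either a solution or a nonzero null vector may be returned. Shifted systems, bordered systems and exact Jacobi–Davidson corrections each count as one step. All computations with known data are free, including the solution of projected eigenvalue problems.

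In this subsection the coordinate vectors are $e_0,\dots,e_{n-1}$.

**Theorem 13.** *Let $0<\varepsilon\le\alpha\le10^{-2}$ and $n\ge\log_2(1/\alpha)$. Consider the problems $T(\lambda)=\frac12(A-\lambda I)$ that satisfy* (B) *with*
$$u=e_0,\quad v=e_{n-1},\quad\lambda_0=0,\quad\tau=1/32,\quad\kappa=4,$$
*and whose eigenvalue $\lambda_*$ is simple with $|y_*^Hx_*|\ge\alpha$. Every deterministic method that returns an $\varepsilon$-pair for all of them takes more than $\frac1{20}\log_2(1/\alpha)-3$ steps on one of them.*

*Proof.* Let $k=\lfloor\frac1{20}\log_2(1/\alpha)-3\rfloor$, which we may assume nonnegative. Put $d=2k+3$ and $\gamma=100\alpha$. Then
$$n\ge2d+1,\qquad 2\gamma\tau^{-2d}\le1/8,\qquad (n+2)\tau^n\le\alpha. \tag{5.1}$$

Let $J$ be the Jordan block with $Je_0=0$ and $Je_{j+1}=e_j$, and set $A_0=J+\gamma e_{n-1}e_0^T$. Run the method on $A_0$ for at most $k$ steps. Collect the vector $w$ of each step, and the output vector if the method stops. There are at most $k+1$ such vectors. Hence there is a unit vector $(c_1,\dots,c_d)$ such that
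$$q=\sum_{j=1}^dc_je_j,\qquad q'=\sum_{j=1}^dc_je_{n-1-j}$$
satisfy the linear conditions $q^Tw=q'^T\bar w=0$ for all collected $w$.

For $A=A_0+\vartheta q'q^T$ we then have $Aw=A_0w$ and $A^Hw=A_0^Hw$. All answers given for $A_0$ are therefore valid for $A$.

Suppose $|\vartheta|\le1/8$ and $|\lambda|<1/4$. Then $\|T(\lambda)\|\le1$. The bordered matrix of $J/2$ has smallest singular value $1/2$, and $C(\lambda)$ differs from it by at most $1/4$. So $\|C(\lambda)^{-1}\|\le4$.

In the primal system, forward substitution gives $x_j=\lambda^j$ for $j\le d$. Thus $q^Tx=p(\lambda):=\sum_{j=1}^dc_j\lambda^j$, and the remaining rows give
$$-2\mu(\lambda)=\gamma-\lambda^n+\vartheta p(\lambda)^2. \tag{5.2}$$

Let $\lambda_*$ maximize $|p|$ on $|\lambda|=\tau$. Parseval's identity gives $|p(\lambda_*)|\ge\tau^d$. By Schwarz's lemma, $|p(s\lambda_*)|\le s|p(\lambda_*)|$ for $0<s<1$, so $|p'(\lambda_*)|\ge|p(\lambda_*)|/\tau$. Choose
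$$\vartheta=(\lambda_*^n-\gamma)/p(\lambda_*)^2.$$
By (5.1), $|\vartheta|\le1/8$. By (5.2), $\lambda_*$ is an eigenvalue and
$$2|\dot\mu(\lambda_*)|\ge\frac{2\gamma-(n+2)\tau^n}{\tau}\ge32\gamma.$$
Hence $\lambda_*$ is simple. Since $2\dot\mu=y^Hx$ and $\|x\|,\|y\|\le4$, we get $|y_*^Hx_*|\ge2\gamma\ge\alpha$. So $A$ belongs to the class of the theorem.

Suppose the method stops on $A$ within $k$ steps, with output $(\lambda,w)$ and $|\lambda|<2\tau$. Then $T(\lambda)w=T_0(\lambda)w$, where $T_0=\frac12(A_0-\lambda I)$. By (5.2) with $\vartheta=0$, the singularity function of $T_0$ satisfies $|\mu_0(\lambda)|\ge49\alpha$. The matrix $T_0^{-1}$ is the Schur complement of $\mu_0$ in the inverse of the bordered matrix. Therefore
$$\|T_0(\lambda)^{-1}\|\le4+\frac{16}{49\alpha}<\frac1\alpha\le\frac1\varepsilon,$$
and $(\lambda,w)$ is not an $\varepsilon$-pair. ∎

For $\alpha=\varepsilon$, Theorem 9 solves the same problems with an expected number of $O((\log\log(1/\varepsilon))^2)$ steps of the same kind.

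### 5.2. Randomized methods

Now suppose that a method learns $T$ only through *samples*, each returning $T(\lambda)$ and $\dot T(\lambda)$ exactly at a chosen point. Everything else is free. RBM needs one sample per solve. The next result shows that the square in (1.4) belongs to the problem in this model. We use Yao's principle [17] with a Gaussian input distribution; for average-case bounds of order $\log\log(1/\varepsilon)$ in real zero finding, see [8].

**Theorem 14.** *Let $\varepsilon>0$ be sufficiently small, $\Lambda=\log\log(1/\varepsilon)$ and $n\ge1$. For every randomized method that uses at most $\Lambda^2/(30\log\Lambda)$ samples, there is an $n\times n$ matrix polynomial satisfying* (B) *with $\kappa=2$ on which the method returns an $\varepsilon$-pair with probability less than $1/2$.*

*Proof.* All estimates below are for sufficiently large $L=\log(1/\varepsilon)$. Put
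$$b=\lceil\Lambda^2\rceil,\qquad m=\Big\lfloor\frac{\Lambda}{4\log b}\Big\rfloor,\qquad R=2b+1,\qquad W=e^{\sqrt L}.$$

*The problems.* For $1\le i\le m$, let $P_i(w)=w^b+\sum_{j=0}^{b-1}a_{ij}w^j$ with independent standard complex Gaussian coefficients. Define a polynomial $\Phi$ by
$$w_1=\lambda,\qquad w_{i+1}=WP_i(w_i),\qquad\Phi(\lambda)=w_{m+1}.$$
Take $T=\operatorname{diag}(\varepsilon\Phi,I_{n-1})$, $\lambda_0=0$ and $\tau=R$, and let $u=v$ be the first coordinate vector.

The event $\mathcal G$ that all $|a_{ij}|\le b$ has probability at least $1-mbe^{-b^2}\ge1/2$. On $\mathcal G$,
$$|P_i(w)|\ge|w|^b/2\ge|w|\qquad\text{for }|w|\ge R. \tag{5.3}$$
So $|w_i|>R$ implies $|w_{i+1}|>R$, and all zeros of $\Phi$ lie in $\overline D(0,R)$. Moreover, $\log^+|w_{i+1}|\le2\sqrt L+b\log^+|w_i|$. On $D(0,8R)$ this gives
$$\log|\Phi|\le4\sqrt L\,b^m\le4L^{3/4}\le L.$$
Thus (B) holds on $\mathcal G$ with $\kappa=2$, and an $\varepsilon$-pair must have $|\Phi(\lambda)|\le1$.

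*The information.* Fix the coins of the method and count its output as one more sample. There are then at most $k\le\Lambda^2/(30\log\Lambda)+1$ samples, and $2k\le b$. Let $w_{i,s}$ be the value of $w_i$ at sample $s$. We reveal $P_i(w_{i,s})$ and $P_i'(w_{i,s})$ for $i=1,\dots,m$ in turn, which determines the sample.

Each revealed number is an affine function of the coefficients, and this function is determined by the numbers revealed earlier. The conditional law of the coefficients is therefore standard Gaussian on an affine subspace.

Just before $P_i(w_{i,s})$ is revealed, adding a multiple of $\prod_{s'<s}(w-w_{i,s'})^2$ to $P_i$ is consistent with all revealed numbers. This polynomial has degree less than $b$ and coefficient norm at most $\prod_{s'<s}(1+|w_{i,s'}|)^2$. Hence $P_i(w_{i,s})$ is conditionally complex Gaussian with standard deviation at least
$$\Gamma_{i,s}=\prod_{s'<s}\Big(\frac{|w_{i,s}-w_{i,s'}|}{1+|w_{i,s'}|}\Big)^2.$$
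A complex Gaussian variable has modulus below $t$ times its standard deviation with probability at most $t^2$. Except with probability $mkb^{-4}\le b^{-2}$, therefore,
$$|P_i(w_{i,s})|\ge b^{-2}\,\Gamma_{i,s}\qquad\text{for all }i,s. \tag{5.4}$$

*The progress.* Assume $\mathcal G$ and (5.4), and suppose the method succeeds. Say that sample $s$ *reaches level $i$* if $|w_{i,s}|\le R$, and let $s_i$ be the first such sample. The output reaches level $m+1$. By (5.3), all the $s_i$ exist and $s_1\le\dots\le s_{m+1}\le k$.

Fix $i\le m$ and put
$$r_s=\min\{1,|P_i(w_{i,s})|\},\qquad r_0=1,\qquad X_s=\sum_{s'\le s}\log(1/r_{s'}).$$
We claim that
$$\log(1/r_s)\le2X_{s-1}+b^3. \tag{5.5}$$
This is immediate unless $r_s\le\frac12\min_{0\le s'<s}r_{s'}$. In that case $|w_{i,s}|\le R$ by (5.3), and we bound the quotients in $\Gamma_{i,s}$.

If $|w_{i,s'}|>2R$, the quotient is at least $1/4$. Otherwise we use $|P_i'|\le(2R)^{b+2}$ on $\overline D(0,2R)$ to get $|w_{i,s}-w_{i,s'}|\ge\frac12r_{s'}(2R)^{-b-2}$. In both cases the quotient is at least $r_{s'}(2R)^{-b-4}$. Now (5.4) yields
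$$\log(1/r_s)\le2X_{s-1}+2k(b+4)\log(2R)+2\log b,$$
which proves (5.5).

A sample that does not reach level $i$ has $r_s=1$ and leaves $X_s$ unchanged. By (5.5), a sample that reaches level $i$ multiplies $X_s+b^3$ by at most three. Sample $s_{i+1}$ has $r_{s_{i+1}}\le R/W$. Consequently
$$3^{\,s_{i+1}-s_i+1}\,b^3\ge\log(W/R)\ge\tfrac12e^{\Lambda/2},$$
and $s_{i+1}-s_i\ge\Lambda/3$. Summing over $i$ gives
$$k-1\ge\frac{m\Lambda}3\ge\frac{\Lambda^2}{27\log\Lambda},$$
a contradiction.

For every choice of the coins, the success probability conditional on $\mathcal G$ is thus at most $2b^{-2}$. Averaging over the coins, we find one problem in $\mathcal G$ on which the randomized method succeeds with probability at most $2b^{-2}<1/2$. ∎

By Markov's inequality, a method that is always correct needs an expected number of at least $\Lambda^2/(60\log\Lambda)$ samples on some such problem.

## 6. Conclusions

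Under (B), control of the bordered matrix of [13] is enough to obtain a small residual almost at the speed of Newton's method, provided that the shifts are random. The condition of the eigenvalue then drops out of the cost. For fixed $\kappa\ge4$ and sufficiently large order, the deterministic worst-case number of steps is $\Theta(\log(1/\varepsilon))$. For fixed $\kappa\ge2$, the randomized number of samples is $(\log\log(1/\varepsilon))^{2-o(1)}$.

These are complexity results. The constants, especially the size of the net $G$, are far too large for RBM to be used as it stands, and we report no experiments. Inexact solves are covered, but rounding errors in the remaining arithmetic have not been analyzed.

A factor $\log\log\log(1/\varepsilon)$ remains between Theorems 9 and 14. Also, Theorem 14 uses polynomials whose degree grows as $\varepsilon\to0$. It leaves open whether $O(\log\log(1/\varepsilon))$ randomized solves suffice for linear problems with fixed $\kappa$.
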